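# Privacy-Preserving Personalized Pricing with Arbitrary Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns personalized prices may reveal one customer's data through the prices quoted to others. The usual remedy is to release a differentially private estimate of demand and to price from it. At standard privacy levels, this design has linear regret even when the market consists of two segments separated by an unknown threshold. We construct $(\varepsilon,\delta)$-private policies, with $\delta>0$, that release no model and apply to every class of demand functions. The regret bounds assume i.i.d. customers whose true demand lies in the class.

For a menu of $K$ prices, the regret over $T$ periods is $\tilde O(\sqrt K\,T\alpha_{\varepsilon^2T})$, where $\alpha_n$ is the non-private estimation radius determined by the metric entropy of the class. This is $\tilde O(\varepsilon^{-1}\sqrt{KdT})$ for pseudo-dimension $d$, and it has the non-private exponent of $T$ for every polynomial entropy. For logistic demand with known price sensitivity and an arbitrary class of valuation functions, the guarantee holds class by class: the private regret is $\tilde O(\varepsilon^{-2}(1+R_T))$, where $R_T$ is the non-private minimax regret of the same class. The policies are not computationally efficient.

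## 1. Introduction

A personalized pricing system learns from each customer it serves, so the prices it quotes later carry information about her. Chen, Simchi-Levi and Wang (2020), hereafter CSW, formalized this risk through *anticipating differential privacy*. They asked how much revenue the protection costs, and showed that $\sqrt T$ regret remains attainable for generalized linear demand.

A seller may well prefer another model, such as a segmentation tree, a monotone score or a neural network. This paper asks whether privacy restricts that choice, and whether it slows learning once the choice is made.

CSW's design cannot settle the question. It passes the data through *private releasers*, which publish a model, and then optimizes prices against the published model. Some very simple demand classes admit no accurate private release at any sample size (Proposition 1).

The privacy definition, however, constrains only the prices. We show that protecting the prices alone is enough to recover the non-private rates for general demand classes.

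### 1.1. Our contributions

Privacy holds for every fixed database. The regret bounds assume i.i.d. customers and a correctly specified class. The notation $\tilde O$ hides a fixed power of $\ln(KT/\varepsilon\delta)$ that does not depend on the class.

**Non-private rates for every demand class.** With $K$ prices, Theorem 1 bounds the regret through the metric entropy $H(\alpha)$ of the class alone. It needs no convexity, smoothness, public data or knowledge of the customer distribution. If $H(\alpha)\lesssim\alpha^{-s}$, the regret is $\tilde O(\sqrt K\varepsilon^{-2/(2+s)}T^{(1+s)/(2+s)})$, for every $s>0$.

**A class-by-class bound on the cost of privacy.** Suppose demand is logistic with known price sensitivity, and the valuation function belongs to an arbitrary class of $[0,1]$-valued functions. Theorem 2 shows that the private regret is at most $\tilde O(\varepsilon^{-2})$ times one plus the non-private minimax regret. For fixed $\varepsilon$ and inverse-polynomial $\delta$, there is thus no valuation class whose regret exponent privacy changes.

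**Technical contributions.** The main tool is a private forecaster that answers about as many queries as it has training records, at nearly the non-private accuracy. It has three ingredients.

1. *Stable relabeling.* We pass information from one group of customers to another through synthetic labels. They are drawn from a power mean of likelihoods, whose variational definition makes it private without a prior or a fixed cover.
2. *Maximum-variance prediction.* We predict with the mixture of well-fitting models that has the largest variance on a pool of customers containing the query. One record then changes an i.i.d. prediction by $\tilde O(1/w)$ in mean square, where $w$ is the pool size. This bound does not depend on the class.
3. *An online stability monitor.* It turns this stability on typical data into privacy on all data.

### 1.2. Organization

Section 2 reviews earlier work. Sections 3 and 4 give the model and the privacy notion. Section 5 presents the policies, Section 6 constructs the forecaster, and Section 7 states the regret bounds. Section 8 concludes. The proofs follow in the supplementary material.

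## 2. Literature Review

**Private pricing and contextual bandits.** CSW build on the jointly private linear bandits of Shariff and Sheffet (2018). The privacy cost is now known to be additive for generalized linear rewards with stochastic contexts (Chen, Li, Rakhlin and Simchi-Levi 2025) and for linear rewards with adversarial contexts (Zhou 2026). Chen, Miao and Wang (2021) study smooth nonparametric demand.

The closest general result is that of Attias et al. (2026). They reduce private contextual bandits to a private regression oracle, which they instantiate for finite classes. This is a release-based design, so Proposition 1 applies to it. Our exploration rule adapts the inverse-gap weighting of Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022).

**Private prediction.** Thresholds on an infinite domain cannot be learned privately (Alon et al. 2019). Golowich (2021) gives a sufficient condition, in terms of sequential complexity, for privately releasing a regression function.

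Dwork and Feldman (2018) proposed releasing predictions only. Naor et al. (2023) answer unboundedly many i.i.d. queries and also protect the queries. Their labels are binary and noiseless, and their sample size is quadratic in the VC dimension. Yan (2026) allows adversarial queries but does not protect them. Pricing involves noisy responses observed only at the posted price, and it needs a linear dependence on complexity: replacing $H$ by $H^2$ would change every nonparametric exponent.

**Borrowed ideas.** Private relabeling is due to Beimel, Nissim and Stemmer (2015), and Naor et al. combine it with a committee of predictors. Our label distribution is a penalized form of the center of Sibson's (1969) information radius. We use stability from strong convexity (Bousquet and Elisseeff 2002) and the martingale treatment of leave-one-out bounds of Aden-Ali et al. (2023). The monitor is an online relative of the stable-subset method of Kohli and Laskowski (2023). The decoder is the familiar one from phase estimation.

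## 3. Pricing models and assumptions

At time $t\le T$ the seller sees features $x_t\in\mathcal X$, posts $p_t\in\mathcal P\subseteq[0,1]$, and observes a purchase decision $y_t\in\{0,1\}$.

**Assumption 1.** Customers are i.i.d., and their features have an unknown law $\mu$. A customer with features $x$ buys at price $p$ with probability $f^*(x,p)$, where $f^*$ belongs to a known class $\mathcal F$.

To avoid measurability questions we take $\mathcal F$ countable. The regret bounds extend to pointwise limits of its members by dominated convergence. Define

$$\Delta(x,p)=\max_{p'\in\mathcal P}p'f^*(x,p')-pf^*(x,p),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Delta(x_t,p_t).$$

For a finitely supported law $\nu$ on $\mathcal X$, let $\|f\|_\nu^2=\int\sup_p f(x,p)^2\,d\nu$. Let $H(\alpha)$ be the supremum over $\nu$ of the logarithm of the $\alpha$-covering number of $\mathcal F$ in this norm, with centers in $\mathcal F$. For real $n>0$, put

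$$\alpha_n=\inf\{\alpha>0:\ 1+H(\alpha)\le n\alpha^2\}.$$

The definition gives

$$\alpha_n\ge n^{-1/2},\qquad \alpha_n\text{ is nonincreasing},\qquad \sqrt n\,\alpha_n\text{ is nondecreasing}.\tag{1}$$

We study two models.

**Model 1 (Price menu).** The set $\mathcal P$ contains $K\ge2$ prices, and $\mathcal F$ is arbitrary.

**Model 2 (Logistic demand).** Here $\mathcal P=[0,1]$ and $f(x,p)=1/(1+e^{4p-g(x)})$, where $g$ ranges over an arbitrary class $\mathcal G$ of $[0,1]$-valued functions.

In Model 2 the optimal price $p^*(g)$ solves $4p=1+e^{g-4p}$. It is interior, increasing and bi-Lipschitz in $g\in[0,1]$. The purchase probability is also bi-Lipschitz in $g$, uniformly in $p$. Log-revenue is strongly concave, so $\Delta(x,p)$ lies between two constant multiples of $(p-p^*(g^*(x)))^2$.

Throughout, $T\ge3$ and $\varepsilon,\delta\in(0,1)$. We write

$$L=\lceil C_0\ln(KT/\varepsilon\delta)\rceil,\qquad\delta_0=e^{-L/20},$$

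with $K=2$ in Model 2. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is chosen last and is sufficiently large.

## 4. Preliminaries on differential privacy

### 4.1. Anticipating differential privacy

Two laws are *$(\varepsilon,\delta)$-close* if $P(\mathcal A)\le e^\varepsilon P'(\mathcal A)+\delta$ for every event $\mathcal A$, and the same holds with $P$ and $P'$ exchanged. A database lists each customer's features and her purchase decision at every price.

**Definition 1.** A policy is *$(\varepsilon,\delta)$-private* if, for any two databases that differ only in customer $t$, the laws of $(p_s)_{s\ne t}$ are $(\varepsilon,\delta)$-close.

This implies CSW's anticipating privacy, which concerns $(p_s)_{s>t}$. It does not rely on Assumption 1.

### 4.2. Composition and standard mechanisms

The following facts can be found in Dwork and Roth (2014).

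**Fact 1.** Closeness is preserved by post-processing, and its parameters add under adaptive composition.

A step in a composition may also depend on a hidden state, provided its laws under any two states are close. This is because mixtures of pairwise close laws are close.

**Fact 2.** For $\epsilon\le1$, the laws $N(a,s^2I)$ and $N(a',s^2I)$ are $(\epsilon,\delta_0)$-close if $2\|a-a'\|\sqrt{\ln(2/\delta_0)}\le\epsilon s$.

**Fact 3.** Consider the first $t$ at which $M_t+\mathrm{Lap}(4)$ exceeds a threshold perturbed once by $\mathrm{Lap}(2)$, all noises being independent. Changing every $M_t$ by at most $\kappa$ gives a $(\kappa,0)$-close law for this time.

### 4.3. Insufficiency of private releasers

Call a policy *release-based* if it causally produces an $(\varepsilon,\delta)$-differentially private sequence $(a_1,\dots,a_T)$ and computes $p_t$ from $x_t,a_1,\dots,a_{t-1}$ and independent randomness. This is the design of CSW's Proposition 2.

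**Proposition 1.** In Model 2, let $\mathcal G=\{\mathbf 1[x\le\theta]:\theta\in\mathbb Q\}$ on $\mathcal X=\mathbb Q$. If $\varepsilon\le0.1$ and $\delta\le c/(T^2\ln T)$, every release-based policy has worst-case regret at least $cT$.

For the same class, Theorem 2 will give regret $\tilde O(\varepsilon^{-2})$.

## 5. Algorithmic framework

### 5.1. Private forecasters

A *query* is a pair $z=(x,A)$, where $A\subseteq\mathcal P$ is finite and nonempty. Its value under $f$ is

$$v_f(z)=\max_{p\in A}pf(x,p).$$

A *record* is a tuple $(x,p,y,A)$. A *forecaster* is trained on $n\le T$ records and then answers up to $6Ln$ queries online, returning estimates $\hat v(z)$ of $v_{f^*}(z)$. If $n=0$, it always answers zero.

### 5.2. Our policies

Epoch $r=0,1,\dots$ contains $2^r$ customers, and the last epoch may be cut short. Each forecaster of epoch $r$ is trained on its own group of $n=\lfloor2^{r-1}/L\rfloor$ customers from the preceding epoch. The groups are disjoint. Set

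$$\bar\alpha_r=L^{14}\alpha_{\varepsilon^22^r},\qquad\gamma_r=L\sqrt K\,\bar\alpha_r.$$

**Algorithm 1 (Model 1).** Duplicate prices if necessary so that $K=2^\ell$. Each epoch has $2\ell+2$ forecasters, one for each query below. For a customer with features $x$:

1. Start from $A_0=\mathcal P$. For $i=1,\dots,\ell$, split $A_{i-1}$ into halves and query both. Let $A_i$ be the half with the larger forecast. Write $A_\ell=\{\hat p\}$.
2. Draw $P$ uniformly from $\mathcal P$, and compute $\hat\Delta=(\hat v(x,\mathcal P)-\hat v(x,\{P\}))_+$.
3. Post $P$ with probability $\gamma_r/(\gamma_r+\hat\Delta)$. Otherwise post $\hat p$.

The forecasters are trained in order. A training customer supplies her observed $(x,p,y)$. Her set $A$ is generated afresh by running her features through the earlier forecasters, just as for an arriving customer.

**Algorithm 2 (Model 2).** Each epoch has one forecaster, always used with $A=\{1\}$. Choose the $\hat g\in[0,1]$ whose purchase probability at price $1$ is closest to $\hat v(x,\{1\})$, and post $p^*(\hat g)$.

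## 6. Design and analysis of private forecasters

Set

$$b=\lceil L^3/\varepsilon\rceil,\qquad k=L^{14}b,\qquad w=\lfloor n/(6kb)\rfloor.$$

If $w<L^2$, the forecaster always answers zero. Otherwise put $\alpha=2\alpha_w$.

A *feature of scale $\beta\le1$* is a family of functions $\psi_f$ with values in $[-1,1]$ such that

$$|\psi_f(z)-\psi_{f'}(z)|\le\beta^{-1}\sup_p|f(x,p)-f'(x,p)|,$$

where $x$ is the customer part of the point $z$. Write $\rho=\alpha/\beta$.

A *block* is a list of $m\ge w\beta^2$ points. On any part of a block, the vectors $\psi_f$ have a Euclidean cover of radius $\rho\sqrt m$ and size at most $e^{H(\alpha)}$. Moreover,

$$1+H(\alpha)\le m\rho^2.\tag{2}$$

We write $\|\cdot\|_Z$ for the Euclidean norm on a list $Z$, and $\|\cdot\|_2$ for the population $L^2$ norm.

### 6.1. The Score sub-routine

Take a block $Z$ with real labels. For a set $E$ of its indices, let $\tilde\psi_E$ be the least-squares fit over a cover as above, where both the cover and the fit use only the entries outside $E$. Define

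$$d_E(f)=\|\psi_f-\tilde\psi_E\|^2_{Z\setminus E}-L|E|,\qquad W(f)=\max_E d_E(f),$$

$$S(f)=\min_B\Big\{|B|+\frac1{2L}\max_{E\supseteq B}d_E(f)\Big\}.$$

We call $S$ the *score* and $W$ the *defect*. Both are nonnegative.

**Lemma 1.**

(a) Replacing one labeled point changes each $S(f)$ by at most $1$.

(b) For all $f,f'$, we have $S(f')\le W(f')/(2L)$ and $\|\psi_f-\psi_{f'}\|_Z^2\le6LS(f)+2W(f')$.

(c) If the labels equal $\psi_f$ plus independent centered $1$-sub-Gaussian noise, then $\mathbb E e^{W(f)/16}\le e^{2m\rho^2}$.

### 6.2. The Relabel sub-routine

The inputs are a score $S$ and an unlabeled block $Z$ of size $m$. Let $\varphi_f$ be the density of $N(\psi_f|_Z,I_m)$. For a finitely supported law $\omega$ on $\mathcal F$, define

$$\nu_\omega(y)=\Big(\sum_f\omega(f)\big[e^{-S(f)}\varphi_f(y)\big]^L\Big)^{1/L},\qquad G(\omega)=\int\nu_\omega(y)\,dy.$$

The function $G$ is bounded because the means lie in $[-1,1]^m$. Choose $\omega$ with $\sup G\le(1+e^{-L})G(\omega)$. Label $Z$ by a draw from the density $\nu_\omega/G(\omega)$.

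**Lemma 2.**

(a) Changing $S$ by at most $1$ uniformly gives $(C,C\delta_0)$-close laws for the labels. Replacing one point of $Z$ gives $(C,C\delta_0)$-close laws for the other labels.

(b) Fix a partition of $Z$ into blocks, and let $W_j$ be their defects under the new labels. The labels can be coupled with a random $\hat f\in\mathcal F$ such that

$$\mathbb E\Big[S(\hat f)+\frac1{32}\sum_jW_j(\hat f)\Big]\le\inf_fS(f)+3Lm\rho^2.$$

The function $\hat f$ appears only in the analysis.

### 6.3. The Committee sub-routine

The committee has $k$ members. Each has a labeled block of size $w$, with score $S$, and an unlabeled pool $u_1,\dots,u_{2w}$.

For a list $U$ of points, a member maximizes

$$\Phi(\omega)=\sum_{u\in U}\mathrm{Var}_{f\sim\omega}\,\psi_f(u)-288L\,\mathbb E_{f\sim\omega}S(f)$$

over finitely supported laws $\omega$. Writing $\bar\psi_\omega=\mathbb E_{f\sim\omega}\psi_f$, we have

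$$\Phi\Big(\frac{\omega+\omega'}2\Big)=\frac{\Phi(\omega)+\Phi(\omega')}2+\frac14\|\bar\psi_\omega-\bar\psi_{\omega'}\|_U^2.\tag{3}$$

Hence the mean vectors of all maximizing sequences have the same limit on $U$. Let $a_j(z)$ be its last coordinate when $U=(u_1,\dots,u_j,z)$. The member predicts $w^{-1}\sum_{j=w}^{2w-1}a_j(z)$.

Call the $3kw$ labeled points and pool points *items*. For a set $E$ of items, let $q_E(z)$ be the average prediction of the members after the items in $E$ are replaced by a fixed dummy item. Then

$$|q_E(z)-q_\emptyset(z)|\le2|E|/k.\tag{4}$$

**Lemma 3.** Suppose all points are i.i.d. Suppose also that the pools are independent of the labeled blocks together with a random $\hat f\in\mathcal F$.

(a) If $W_j$ is the defect of member $j$'s block, then

$$\mathbb E\|q_\emptyset-\psi_{\hat f}\|_2^2\le C\rho^2+\frac C{kw}\,\mathbb E\sum_{j\le k}W_j(\hat f).$$

(b) With probability at least $1-e^{-L}$, every $E$ with $|E|\le3L$ satisfies

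$$\|q_E-q_\emptyset\|_2^2\le CL^4/(k^2w).$$

Part (b) contains no entropy term. This is why the committee size need not grow with the complexity of the class.

### 6.4. The Monitor sub-routine

Let $\tau=L^{-8}$. After queries $z_1,\dots,z_t$, define for every item set $B$ with $|B|\le L$

$$h_t(B)=\Big(\frac1\tau\max_{\substack{E,E'\supseteq B\\|E|,|E'|\le3L}}\ \sum_{s\le t}\big(q_E(z_s)-q_{E'}(z_s)\big)^2-1\Big)_+,$$

and put

$$M_t=\min\Big\{L,\ \min_{|B|\le L}\big(|B|+h_t(B)\big)\Big\}.$$

Run the test of Fact 3 with threshold $L/2$. From the time it fires, answer zero. Before that time, answer

$$\frac{\sum_{|B|\le L}e^{-h_t(B)}q_B(z_t)}{\sum_{|B|\le L}e^{-h_t(B)}}+N(0,L^{-2}).\tag{5}$$

**Lemma 4.** For arbitrary items and queries, replacing one item gives $(2,2\delta_0)$-close laws for the answers. Replacing one query gives $(\varepsilon/L^2,2\delta_0)$-close laws for the other answers.

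### 6.5. Assembling the forecaster

For each $\beta=1,\frac12,\dots,2^{-J}$, where $J=\lfloor\frac12\log_2w\rfloor$, the forecaster runs two *channels*. Their features are $\cos(v_f/\beta)$ and $\sin(v_f/\beta)$. Each channel uses its own randomness and proceeds as follows.

1. **Subsample.** Form $6kw$ disjoint groups of $b$ records, and secretly select one record uniformly from each. The remaining steps use disjoint sets of selected records.
2. **Score the purchases.** Compute a score $S_0$ from $w$ records. Here the points are $(x,p)$, the labels are $y$, and the feature is $f(x,p)$, which has scale one.
3. **Relabel repeatedly.** Take blocks of points $(x,A)$ with sizes $m_1=\lceil w\beta^2\rceil$ and $m_{i+1}=\min(2m_i,kw)$, ending at $m_I=kw$. Label block $i$ by Relabel, using $S_{i-1}$ and the channel's feature. For $i<I$, let $S_i$ be the score of block $i$.
4. **Answer queries.** Divide block $I$ among the $k$ members, give them their pools, and run Monitor.

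These steps use at most $w+3kw+2kw\le6kw$ records.

To decode, say that $v\in[0,1]$ *passes* scale $\beta$ if the two answers at that scale are within $1/8$ of $\cos(v/\beta)$ and $\sin(v/\beta)$. The forecast $\hat v$ is a value that passes the longest initial run of the scales $1,\frac12,\dots$.

**Proposition 2.** In each channel, replacing one record gives $(\varepsilon/L^2,C\delta_0)$-close laws for the answers. Replacing one query does the same for the other answers. Consequently, Algorithms 1 and 2 are $(\varepsilon,\delta)$-private.

The *ideal* forecaster sets all $h_t(B)$ to zero and never halts. Once trained, it treats different queries independently.

**Proposition 3.** Consider a forecaster of epoch $r$. Suppose its records are i.i.d. with $\mathbb E[y\mid x,p]=f^*(x,p)$, and its queries are further independent copies of $(x,A)$.

(a) With probability at least $1-1/(L^2T)$, all its answers equal those of the ideal forecaster.

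(b) There are at most $L$ random functions $\hat f_a\in\mathcal F$, independent of the queries, such that the ideal forecast satisfies

$$|\hat v(z)-v_{f^*}(z)|\le14\max_a|v_{\hat f_a}(z)-v_{f^*}(z)|+e(z).$$

Here $e\ge0$, $\mathbb E e(z)^2\le\bar\alpha_r^2$, and $\mathbb E\sum_a\|\hat f_a-f^*\|_2^2\le\bar\alpha_r^2$. The last norm is taken under the law of $(x,p)$ in the records.

The two errors in (b) are measured under different laws. The functions $\hat f_a$ are accurate at the prices that were posted, whereas $e$ is small at the prices being queried. Rarely posted prices therefore do not magnify the error due to the committee.

## 7. Regret analysis

### 7.1. The general case

**Theorem 1.** For every class $\mathcal F$ in Model 1, Algorithm 1 is $(\varepsilon,\delta)$-private. Under Assumption 1,

$$\mathrm{Regret}(T)\le L^{17}\sqrt K\,T\alpha_{\varepsilon^2T}\le L^{17}\varepsilon^{-1}\sqrt K\,T\alpha_T.$$

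In particular, the regret is sublinear, for fixed $K,\varepsilon,\delta$, whenever $\alpha_n$ decays polynomially. Standard entropy bounds give the following cases.

| Demand class | Regret, up to logarithmic factors |
|---|---|
| Pseudo-dimension $d$, so that $H(\alpha)\le Cd\ln(2K/\alpha)$ | $\varepsilon^{-1}\sqrt{KdT}$ |
| $H(\alpha)\lesssim\alpha^{-s}$, for any $s>0$ | $\sqrt K\,\varepsilon^{-2/(2+s)}T^{(1+s)/(2+s)}$ |
| Pseudo-dimension $d$, prices in $[0,1]$, demand nonincreasing in price | $\varepsilon^{-2/3}d^{1/3}T^{2/3}$ |

The last row follows by optimizing the size of a uniform price grid, since rounding down loses at most $1/K$ per customer. The first two rows have the non-private exponents of $T$, which cannot be improved in the worst case over such classes (see Foster and Rakhlin 2020).

### 7.2. A class-by-class guarantee

In Model 2, let $R_T(\mathcal G)$ be the infimum, over all policies without a privacy constraint, of the supremum of the regret over $\mu$ and $g^*\in\mathcal G$.

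**Theorem 2.** For every class $\mathcal G$ in Model 2, Algorithm 2 is $(\varepsilon,\delta)$-private. Under Assumption 1,

$$\mathrm{Regret}(T)\le L^{30}\,T\alpha_{\varepsilon^2T}^2\le L^{32}\,\varepsilon^{-2}\big(1+R_T(\mathcal G)\big).$$

For thresholds, $H(\alpha)\le C\ln(2/\alpha)$, so the regret is $\tilde O(\varepsilon^{-2})$. Comparing with Proposition 1, the choice between releasing a model and protecting only the prices can be the difference between linear and polylogarithmic regret.

## 8. Conclusions and future directions

For i.i.d. customers, the entropy that governs non-private learning also bounds the regret of private pricing, at a sample size reduced by a factor $\tilde O(\varepsilon^{-2})$. This holds even when no accurate demand model can be published.

Several questions remain open. We do not claim that the dependence on $\varepsilon$ is optimal, and the specialized policies of Section 2 do better for linear and generalized linear demand. Our logarithmic factors are large, and the sub-routines are not efficient. The regret proofs also rely on exchangeability, so they do not cover adversarially chosen customers.

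## Supplementary material: proofs

### EC.1. Proof of Proposition 1

Alon et al. (2019, Theorem 1) prove the following. Suppose a learner for thresholds on a finite set $X\subset\mathbb R$ uses $T$ examples, is $(0.1,c/(T^2\ln T))$-differentially private, and has error at most $1/16$ with probability at least $15/16$ on every realizable distribution. Then $T=\Omega(\log^*|X|)$.

Given examples $(x_t,g^*(x_t))$, simulate the customers and run a release-based policy. Choose $t$ uniformly. From the releases before time $t$, output the classifier that labels $x$ by $1$ when its price is closer to $p^*(1)$ than to $p^*(0)$.

This learner is private by post-processing. Each misclassification costs a constant amount of revenue, so its expected error is at most $C\,\mathrm{Regret}(T)/T$. If this were at most $1/256$ on every instance, Markov's inequality would contradict the cited theorem for large $X\subset\mathbb Q$. ∎

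### EC.2. Proof of Lemma 1, and a comparison of norms

(a) Add the replaced index to a minimizing $B$. This costs at most $1$ and shrinks the family of sets $E$. The remaining terms do not depend on the replaced entry. The reverse inequality is symmetric.

(b) Taking $B=\emptyset$ gives the first claim. For the second, let $B$ attain $S(f)$. Taking $E=B$ gives

$$\|\psi_f-\tilde\psi_B\|_{Z\setminus B}^2+L|B|\le2LS(f).$$

Since $L\ge4$,

$$\|\psi_f-\psi_{f'}\|_Z^2\le4|B|+2\|\psi_f-\tilde\psi_B\|^2_{Z\setminus B}+2\big(W(f')+L|B|\big)\le6LS(f)+2W(f').$$

(c) Fix $E$ and work on $Z\setminus E$. Let $\xi$ be the noise and $\psi^0$ the cover element nearest to $\psi_f$. Put $u=\tilde\psi_E-\psi^0$ and $d=\|\tilde\psi_E-\psi_f\|^2$.

Least squares gives $d\le m\rho^2+2\langle\xi,u\rangle$. Also $\|u\|^2\le2d+2m\rho^2$. Together these imply

$$d\le3m\rho^2+4\langle\xi,u\rangle-\|u\|^2/2.$$

For fixed $u$, we have $\mathbb E\exp(\langle\xi,u\rangle/4-\|u\|^2/32)\le1$. Summing over the cover gives $\mathbb Ee^{d/16}\le e^{H(\alpha)+3m\rho^2/16}$. Finally,

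$$\sum_Ee^{-L|E|/16}=(1+e^{-L/16})^m\le e,$$

and (2) completes the proof. ∎

**Lemma EC.1.** If $Z,Z'$ are independent i.i.d. blocks of size $m$ with the same law, then

$$\mathbb E\sup_{f,f'}\big(\|\psi_f-\psi_{f'}\|_{Z'}^2-12\|\psi_f-\psi_{f'}\|_Z^2\big)\le Cm\rho^2.$$

The same bound holds with $m\|\cdot\|_2^2$ in place of $\|\cdot\|_{Z'}^2$.

*Proof.* Condition on the unordered pairs $\{z_i,z_i'\}$, and take a cover of radius $\rho\sqrt{2m}$ on their union. Let $h_0$ be a difference of two cover elements, with squared values $a,a'\in[0,4]$ on a given pair.

Averaging over the order of that pair contributes the factor

$$e^{-(a+a')/8}\cosh((a-a')/4)\le1$$

to $\mathbb E\exp[(\|h_0\|_{Z'}^2-3\|h_0\|_Z^2)/8]$. The expected maximum of $\|h_0\|_{Z'}^2-3\|h_0\|_Z^2$ over all $h_0$ is therefore at most $16H(\alpha)$.

Approximate each $\psi_f-\psi_{f'}$ by some $h_0$, and use $(a+a')^2\le2a^2+2a'^2$ on each block. With (2), this proves the first claim. The second follows from Jensen's inequality. ∎

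### EC.3. Proof of Lemma 2

(a) Put $\eta=e^{-L}$, and regard each $\nu_\omega$ as a measure. For any law $\omega'$, pointwise,

$$\nu_{(1-\eta)\omega+\eta\omega'}\ge\max\{(1-\eta)\nu_\omega,\ e^{-1}\nu_{\omega'}\}.$$

Integrate, using the second term on an event $\mathcal A$ and the first on its complement. The near-optimality of $\omega$ gives

$$\nu_{\omega'}(\mathcal A)\le e\,\nu_\omega(\mathcal A)+2e\eta\,G(\omega).\tag{6}$$

Let primes denote the neighboring input. If the score changes, $\nu_\lambda$ and $\nu'_\lambda$ are within a factor $e$ of each other for every law $\lambda$.

Suppose instead that point $i$ changes, and let $\varphi$ be the standard normal density. For every $f$, the $i$th Gaussian factor lies between $\inf_{|v|\le1}\varphi(y_i-v)$ and $\sup_{|v|\le1}\varphi(y_i-v)$. These two functions integrate to at least $0.3$ and at most $1.8$. So the marginals of $\nu_\lambda$ and $\nu'_\lambda$ on the other labels are within a factor $6$.

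In both cases, the law $\omega'$ chosen for the neighboring input satisfies $G'(\omega')\ge G'(\omega)/2\ge G(\omega)/12$. By (6), for every event concerning the labels in question,

$$\frac{\nu'_{\omega'}(\mathcal A)}{G'(\omega')}\le72e\Big(\frac{\nu_\omega(\mathcal A)}{G(\omega)}+2\eta\Big).$$

The reverse inequality is symmetric.

(b) Partition the support of $\omega$ into at most $e^{H(\alpha)}$ cells of diameter at most $2\rho\sqrt m$ on $Z$. Let $f_c$ minimize $S$ in cell $c$. Let $\nu_c$ be the expression for $\nu_\omega$ with its sum restricted to $c$. Then $\nu_\omega\le\sum_c\nu_c$.

Given the labels $y$, draw $c$ with probability proportional to $\nu_c(y)$ and set $\hat f=f_c$. The joint density of $(c,y)$ is at most $\nu_c(y)/G(\omega)$.

Put $\Psi_c=\exp(\sum_jW_j(f_c)/32)$, and let $\mathbb E_c$ denote expectation under $\varphi_{f_c}$. Hölder's inequality, with $L/(L-1)\le2$, gives

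$$e^{S(f_c)}\int\Psi_c\,\nu_c\le(\mathbb E_c\Psi_c^2)^{1/2}\Big(\sum_{f\in c}\omega(f)\,\mathbb E_c(\varphi_f/\varphi_{f_c})^L\Big)^{1/L}\le e^{m\rho^2+2Lm\rho^2}.$$

The last step uses Lemma 1(c), independence across blocks, and the identity

$$\mathbb E_c(\varphi_f/\varphi_{f_c})^L=\exp\big(L(L-1)\|\psi_f-\psi_{f_c}\|_Z^2/2\big).$$

Point masses show that $G(\omega)\ge\frac12e^{-\inf S}$. Sum over the cells, and apply Jensen's inequality and (2). ∎

### EC.4. Proof of Lemma 3

(a) Fix a member with labeled block $Z$, and let $U=(u_1,\dots,u_j,z)$ for a fresh point $z$. Write $h=\psi_f-\psi_{\hat f}$. Since $|U|\le2w$, two applications of Lemma EC.1 and then Lemma 1(b) give, for all $f$,

$$\|h\|_U^2\le24\|h\|_Z^2+X\le144LS(f)+48W(\hat f)+X,$$

where $\mathbb EX\le Cw\rho^2$.

Compare a maximizing sequence $\omega$ with the point mass at $\hat f$. The variance term in $\Phi$ is at most $\mathbb E_\omega\|h\|_U^2$, so

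$$288L\,\mathbb E_\omega S\le144W(\hat f)+\mathbb E_\omega\|h\|_U^2+o(1).$$

Combining the two displays gives $\mathbb E_\omega\|h\|_U^2\le240W(\hat f)+2X+o(1)$. By Jensen's inequality, the limiting mean vector obeys the same bound.

By exchangeability, its last coordinate carries a $1/(j+1)$ share of the expected squared error. Average over $j$ and over the members.

(b) Fix $E$ and a member. Let a superscript $E$ indicate that the items in $E$ have been replaced. By Lemma 1(a), this changes $\Phi$ uniformly by at most $288L|E|\le CL^2$. A near-maximizer of one objective is thus within $CL^2$ of optimal for the other. By (3), the two limiting mean vectors have squared distance at most $CL^2$ on the unreplaced coordinates.

Condition on the labeled blocks and on the pool points in $E$. For each $j\in[w,2w)$ with $u_{j+1}$ unreplaced, put

$$X_j=\tfrac14\big(a_j(u_{j+1})-a_j^E(u_{j+1})\big)^2\in[0,1].$$

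Let $\mathcal H_i$ be generated by the unordered collection of unreplaced points among $u_1,\dots,u_i$, together with all later points. These $\sigma$-fields decrease in $i$, and $X_j$ is $\mathcal H_j$-measurable.

At least $w/2$ of the first $j+1$ points are unreplaced. Exchangeability therefore gives $\mathbb E[X_j\mid\mathcal H_{j+1}]\le CL^2/w$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively, we obtain

$$\mathbb Ee^{\sum_jX_j}\le e^{CL^2}.$$

In the forward direction, let

$$Y_j=\mathbb E[X_j\mid u_1,\dots,u_j]=\tfrac14\|a_j-a_j^E\|_2^2.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{\sum_j(Y_j/2-X_j)}\le1$. Cauchy–Schwarz now gives $\mathbb Ee^{\sum_jY_j/4}\le e^{CL^2}$. So $\sum_jY_j\le CL^2$, except with probability $e^{-L^2}$.

At most $3L$ indices $j$ were omitted, and each has $\|a_j-a_j^E\|_2^2\le4$. By Jensen's inequality, the member's prediction changes by at most $CL/\sqrt w$ in $L^2$ norm.

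At most $3L$ members are affected, each with weight $1/k$. A union bound over these members and over the at most $(T+1)^{3L}\le e^{L^2/2}$ sets $E$ finishes the proof. ∎

### EC.5. Proof of Lemma 4

We first bound a sum of averages under changing weights.

**Lemma EC.2.** Let $\Lambda\ge1$ and $|\Omega|\le e^\Lambda$. For $o\in\Omega$, let $\bar h_t(o)\ge0$ be nondecreasing in $t$, with $\min_o\bar h_t(o)\le\Lambda$ for all $t$. Suppose that $d_t(o)\ge0$ and $\sum_{s\le t}d_s(o)\le1+\bar h_t(o)$. If $\lambda_t$ is the law proportional to $e^{-\bar h_t}$, then $\sum_t\mathbb E_{\lambda_t}d_t\le C\Lambda^2$.

*Proof.* The normalizer $N_t=\sum_oe^{-\bar h_t(o)}$ is nonincreasing and lies in $[e^{-\Lambda},e^\Lambda]$. Divide time into at most $2\Lambda+1$ phases, in each of which it falls by at most a factor $e$. For a phase starting at $s$,

$$\sum_{t\text{ in the phase}}d_t(o)e^{-\bar h_t(o)}\le\int_0^\infty e^{-\max(\bar h_s(o),\,x-1)}dx=(\bar h_s(o)+2)e^{-\bar h_s(o)}.$$

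The phase thus contributes at most $e(2+\mathbb E_{\lambda_s}\bar h_s)$. Finally, $\mathbb E_{\lambda_s}\bar h_s$ equals the entropy of $\lambda_s$ minus $\ln N_s$, which is at most $2\Lambda$. ∎

**Replacing an item $u$.** Let primes denote the neighboring input. If $M_t<L$, a minimizing set has $|B|\le L-1$, and

$$h'_t(B\cup\{u\})=h_t(B\cup\{u\})\le h_t(B).$$

Hence $|M_t-M_t'|\le1$, and the halting times are $(1,0)$-close.

Let $t^*$ be the first time at which either statistic equals $L$, or one past the last query if there is no such time. If such a time exists, both statistics are then at least $L-1$. So either execution has halted by $t^*$, except with probability $\delta_0$.

For sets $B,B'$ of size at most $L$, the set $E=B\cup B'\cup\{u\}$ satisfies $q_E=q'_E$. Therefore

$$\sum_{s\le t}\big(q_B(z_s)-q'_{B'}(z_s)\big)^2\le4\tau\big(1+h_t(B)+h'_t(B')\big).$$

Apply Lemma EC.2 to the pairs $(B,B')$ and the times $t<t^*$, with $\Lambda=L^2$. By Jensen's inequality, the two sequences of means in (5) have squared distance at most $C\tau L^4=CL^{-4}$ before $t^*$.

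By Fact 2, the answers are $(1,\delta_0)$-close given any halting time at most $t^*$. Combining this with the bound for the halting time proves the first claim.

**Replacing a query.** By (4), every $h_t(B)$ and every $M_t$ changes by at most

$$\kappa=144L^2/(k^2\tau)\le\varepsilon/(2L^2).$$

The normalized weights in (5) change by factors in $[e^{-2\kappa},e^{2\kappa}]$. At an unchanged query, the mean therefore moves by at most $e^{2\kappa}-1$ times the weighted standard deviation of $q_B(z_t)$.

The pair bound above, applied to two identical inputs, shows that these variances sum to at most $CL^{-4}$ before $t^*$. The two mean vectors are thus within distance $C\kappa L^{-2}$. Facts 2 and 3 give $(2\kappa,2\delta_0)$-closeness as before. ∎

### EC.6. Proof of Proposition 2

The claim for queries is Lemma 4. For records, first fix the subsample and replace one selected record. There are three cases.

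- *It is used for $S_0$.* By Lemmas 1(a) and 2(a), the first block of synthetic labels has close laws. The rest is post-processing.
- *It lies in relabeled block $i$.* The other labels of that block have close laws by Lemma 2(a). Treat its own point and label as a hidden state. If $i<I$, this state changes $S_i$ by at most $1$, so Lemma 2(a) applies to the next block. If $i=I$, it is a single item, so Lemma 4 applies.
- *It lies in a pool.* Lemma 4 applies directly.

In each case the answers are $(C,C\delta_0)$-close.

Now restore the secret selection within the affected group. Let $Q,Q'$ be the two laws of the answers, and let $Q_u$ be the first law given that the changed record is selected. Then

$$Q(\mathcal A)\le Q'(\mathcal A)+Q_u(\mathcal A)/b,\qquad Q_u(\mathcal A)\le e^CQ'(\mathcal A)+C\delta_0.$$

Since $e^C/b\le\varepsilon/L^2$, the claim for channels follows.

For the policies, fix the random draws made outside the forecasters. Order the forecasters by epoch and then by training order. A customer's query or record in a forecaster depends only on her own data and her own answers from earlier forecasters.

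Consequently, given the earlier answers to everyone else, a change in customer $t$ alters at most one input of a forecaster. It does so only in her own epoch and the next, which together have at most $L^2$ channels.

By Fact 1, all answers to other customers are $(\varepsilon,CL^2\delta_0)$-close, and $CL^2\delta_0\le\delta$. The other customers' prices are functions of those answers. ∎

### EC.7. Proof of Proposition 3

If $w<L^2$, then (1) gives $\bar\alpha_r\ge1$, and we may take $\hat f_a=f^*$ and $e=1$. Assume from now on that $w\ge L^2$.

(a) Fix a channel and work on the event of Lemma 3(b). There are at most $6Ln\le CLkbw$ queries. For each $E$ with $|E|\le3L$, the sum

$$\sum_t\big(q_E(z_t)-q_\emptyset(z_t)\big)^2$$

therefore has conditional mean at most $CL^5b/k=CL^{-9}$.

Its terms are conditionally independent and at most $36L^2/k^2$. By a Chernoff bound, it exceeds twice that bound plus $36L^4/k^2$ with probability at most $e^{-L^2}$.

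After a union bound, all these sums are at most $\tau/4$, so all $h_t(B)$ and $M_t$ vanish. The test then fires with probability at most $6LT\delta_0$. Summing the failure probabilities over the channels proves (a).

(b) Fix a channel and set $\hat f_0=f^*$. Let $\hat f_i$ be the function that Lemma 2(b) attaches to block $i$. For $i<I$, let $D_i$ be the expected defect of $\hat f_i$ on that block. For $i=I$, let it be the expected sum of its defects on the $k$ sub-blocks.

Lemma 1(c) gives $D_0\le32w\alpha^2\le32m_1\rho^2$. Lemmas 1(b) and 2(b) give

$$\mathbb ES_{i-1}(\hat f_i)+D_i/32\le D_{i-1}/(2L)+3Lm_i\rho^2.$$

By induction, both $D_i$ and $\mathbb ES_{i-1}(\hat f_i)$ are at most $CLm_i\rho^2$.

Apply Lemmas 1(b) and EC.1 on block $i-1$. Since $m_1\le2w\beta^2$ and $m_i\le2m_{i-1}$ for $i\ge2$,

$$\mathbb E\|\hat f_1-f^*\|_2^2\le CL^2\alpha^2,\qquad\mathbb E\|\psi_{\hat f_i}-\psi_{\hat f_{i-1}}\|_2^2\le CL^2\rho^2\quad(i\ge2).$$

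There are at most $L$ blocks. Minkowski's inequality and Lemma 3(a) yield

$$\mathbb E\|q_\emptyset-\psi_{\hat f_1}\|_2^2\le CL^4\rho^2.$$

For channel $a$, write $\hat f_a$ for its function $\hat f_1$. Let $e_a$ be the amount by which the distance between its ideal answer and $\psi_{\hat f_a}(z)$ exceeds $1/20$. By (4) and the Gaussian tail bound, $\mathbb E(\beta e_a)^2\le CL^4\alpha^2$.

It remains to analyze the decoder. Write $v^*=v_{f^*}(z)$. If $v^*$ passes an initial run of scales, so does $\hat v$. At each such scale,

$$|e^{\mathrm i(\hat v-v^*)/\beta}-1|\le\sqrt2/4,$$

so $|\hat v-v^*|\le\beta$ improves to $|\hat v-v^*|\le\beta/2$. The induction starts from $|\hat v-v^*|\le1$.

If $v^*$ passes every scale, the error is at most $2^{-J-1}\le\alpha$. Otherwise it is at most the first failed scale $\beta$. Some channel at that scale then satisfies

$$1/8<1/20+e_a+|v_{\hat f_a}(z)-v^*|/\beta,$$

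and hence $\beta\le14\big(\beta e_a+|v_{\hat f_a}(z)-v^*|\big)$.

Summing the squared errors over the channels proves (b) with $CL^5\alpha^2$ in place of $\bar\alpha_r^2$. Finally, $c\varepsilon^22^r/L^{21}\le w\le\varepsilon^22^r$, so (1) gives $CL^5\alpha^2\le\bar\alpha_r^2$. ∎

### EC.8. Proof of Theorem 1

Privacy is Proposition 2. For the regret, first run the policy with ideal forecasters. Given the training of all earlier forecasters, the records and queries of the next one satisfy the hypotheses of Proposition 3. By part (a), the real and ideal policies agree with probability at least $1-1/T$. Analyzing the ideal policy therefore costs at most $1$ in regret.

Let $\pi_r(p\mid x)$ be its posting probability in epoch $r$, given the training. We will control

$$\Gamma_r=\mathbb E\max_p\Big(\frac{\gamma_r}{K\pi_r(p\mid x)}-2\Delta(x,p)\Big)_+,$$

where $x\sim\mu$ is fresh. Epoch $0$ posts uniform prices, so $\Gamma_0\le\gamma_0$. By (1), $\gamma_{r+1}\le\gamma_r\le\sqrt2\,\gamma_{r+1}$.

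**Forecast errors.** Consider all the functions $\hat f$ that Proposition 3 supplies in epoch $r+1$, and put

$$\mathcal E(x)=\sum_{\hat f}\sum_p\pi_r(p\mid x)(\hat f-f^*)^2(x,p).$$

Then $\mathbb E\mathcal E\le L\bar\alpha_r^2$. The arithmetic–geometric mean inequality gives

$$14|\hat f-f^*|(x,p)\le\frac{\gamma_r}{2LK\pi_r(p\mid x)}+\frac{98LK}{\gamma_r}\mathcal E(x)\le\frac{\Delta(x,p)}L+\zeta(x),$$

where $\zeta\ge0$ and $\mathbb E\zeta\le\Gamma_r/(2L)+98\gamma_r$.

Write $\Delta(x,A)=\min_{p\in A}\Delta(x,p)$. The last display implies

$$14|v_{\hat f}-v_{f^*}|(x,A)\le\Delta(x,A)/L+\zeta.$$

For the lower bound on $v_{\hat f}$, evaluate at the truly best price in $A$. For the upper bound, note that any other price loses more true revenue than it gains in error allowance. So every forecast in epoch $r+1$ satisfies

$$|\hat v-v_{f^*}|(x,A)\le\Delta(x,A)/L+\zeta+e,\qquad\mathbb Ee^2\le\bar\alpha_{r+1}^2.\tag{7}$$

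**Coverage.** Applying (7) to the two forecasts in Step 2 gives

$$|\hat\Delta-\Delta(x,P)|\le\Delta(x,P)/L+2\zeta+e+e'.\tag{8}$$

Let $\mathbb E_p$ denote expectation given the training, $x$ and $P=p$. By Jensen's inequality,

$$\frac{\gamma_{r+1}}{K\pi_{r+1}(p\mid x)}\le\gamma_{r+1}+\mathbb E_p\hat\Delta.$$

Since $P$ is uniform, $\mathbb E\max_p\mathbb E_p(e+e')\le2\sqrt K\bar\alpha_{r+1}$. Hence

$$\Gamma_{r+1}\le3\gamma_{r+1}+2\mathbb E\zeta\le\Gamma_r/L+C\gamma_{r+1}.$$

By induction, $\Gamma_r\le C\gamma_r$ for all $r$, and so $\mathbb E\zeta\le C\gamma_{r+1}$.

**Regret per customer.** At level $i$ of Step 1, (7) gives

$$(1-1/L)\Delta(x,A_i)\le(1+1/L)\Delta(x,A_{i-1})+2\zeta+e_i+e_i'.$$

Since $\Delta(x,A_0)=0$ and $\ell\le L$, we obtain $\mathbb E\Delta(x,\hat p)\le CL\gamma_{r+1}$.

By (8), $\Delta(x,P)\le2(\hat\Delta+2\zeta+e+e')$. The cost of exploration is therefore

$$\mathbb E\frac{\gamma_{r+1}\Delta(x,P)}{\gamma_{r+1}+\hat\Delta}\le C\gamma_{r+1}.$$

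Finally, (1) gives $2^r\alpha_{\varepsilon^22^r}\le\sqrt{2^rT}\,\alpha_{\varepsilon^2T}$ for $2^r\le T$. The total regret is at most

$$1+CL\sum_r2^r\gamma_r\le CL^{16}\sqrt K\,T\alpha_{\varepsilon^2T}.$$

The second inequality of the theorem follows from (1). ∎

### EC.9. Proof of Theorem 2

Privacy is Proposition 2.

**Upper bound.** Pass to ideal forecasters as in EC.8. In Model 2, the regret of a customer is at most $C(\hat v-v_{f^*})^2$. Moreover, for every price $p$,

$$|v_{\hat f}-v_{f^*}|(x,\{1\})\le C|\hat f-f^*|(x,p).$$

By Proposition 3, each customer in epoch $r$ has expected regret at most $C\bar\alpha_r^2$. Summing over the epochs and using (1) gives

$$\mathrm{Regret}(T)\le L^{30}T\alpha^2_{\varepsilon^2T}\le L^{30}\varepsilon^{-2}T\alpha_T^2.$$

**Comparison with the non-private regret.** It remains to show that

$$T\alpha_T^2\le C(\ln T)^2\big(1+R_T(\mathcal G)\big).\tag{9}$$

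We use a standard local packing argument. Put $a=\alpha_T/2$, so that $1+H(a)>Ta^2$. We may assume $Ta^2\ge C_1(\ln T)^2$ for a large constant $C_1$, since otherwise (9) is immediate. Then $T^{-1/2}\le a<1$.

Demand is $1$-Lipschitz in $g$. Hence, for some finitely supported $\nu$, the logarithm of the $a$-covering number of $\mathcal G$ in $L^2(\nu)$ is at least $Ta^2/2$.

Cover $\mathcal G$ successively at radii $\frac12,\frac14,\dots$, refining each ball by a maximal separated subset. After $O(\ln T)$ steps the radius is at most $a$. So for some $\eta\ge a/2$, a ball of radius $2\eta$ contains an $\eta$-separated family whose size has logarithm at least $cTa^2/\ln T$.

Fix any $x_0\in\mathcal X$, and keep the functions whose values at $x_0$ fall in the most populated interval of length $1/T$. If $C_1$ is large, the logarithm of the remaining size is at least

$$M=c'Ta^2/\ln T\ge4.$$

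Let the customer law be $\mu=s\nu+(1-s)\delta_{x_0}$, where $s=c''M/(T\eta^2)\le1$. In $L^2(\mu)$, squared distances within the family lie between $s\eta^2$ and $16s\eta^2+T^{-2}$.

At any price, the Kullback–Leibler divergence between two purchase laws is at most $(g(x)-g'(x))^2/8$. For small $c''$, the divergence between any two histories of any policy is therefore at most $M/4$. By Fano's inequality, every estimator has mean squared error at least $s\eta^2/8$ under the uniform prior on the family.

Given the history and the policy's randomness, its price rule at time $t$ defines such an estimator: project the price onto $[p^*(0),p^*(1)]$ and invert $p^*$. The expected regret at time $t$ is at least a constant times the mean squared error of this estimator.

Summing over $t$ gives $R_T(\mathcal G)\ge cTs\eta^2\ge cM$. This proves (9), and hence the theorem. ∎
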